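# A Short Group-wise Proof of the Error Bound for the FASJEM Joint Estimator of Multiple Sparse Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

FASJEM, introduced by Wang, Gao and Qi, estimates $K$ related sparse Gaussian Graphical Models (sGGMs) through one convex program. Its main theorem bounds the Frobenius error by $8\lambda\sqrt s$, where $s$ is the sparsity and $\lambda$ is a tuning parameter. The published proof passes through a general superposition estimator and an imported incoherence proposition. We give a direct proof of a few lines: groups that vanish in the truth vanish in the estimate, and the triangle inequality controls the rest. The proof (1) uses no external result, (2) removes the incoherence assumption, and (3) replaces $8$ by the best possible constant, $2$. We also treat the general superposition theorem and the statistical corollary that accompany the bound. Parts of these two statements are false as printed, and we give counterexamples and short proofs of corrected versions.

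## 1 Introduction

Scientific data often record the same $p$ variables under $K$ conditions, such as the expression of the same genes in several cell types. In a Gaussian model, the dependency graph of condition $i$ is the support of a precision matrix $\Omega^{(i)}$. FASJEM [1] estimates these matrices together by minimizing an $\ell_1$ norm plus a group norm near a closed-form preliminary estimate.

The main guarantee for FASJEM is the error bound [1, Theorem 5.4]. It is derived there from a theorem on superposition estimators [1, Theorem 5.3], and is then used to state a convergence rate [1, Corollary 5.5]. This paper contributes the following:

- **Short proof:** We prove the FASJEM bound directly, with fewer assumptions and the sharp constant. (Theorem 5.1)
- **All tuning parameters:** A second short argument removes the restriction in [1] that the group parameter be smaller than the entry-wise one. (Theorem 5.2)
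- **General regularizers:** We reprove the dual-norm and Frobenius bounds of the superposition theorem under its own hypotheses. Its remaining bound is false as printed. We prove the component-wise form of that bound under a corrected condition. (Theorem 5.3)
- **Convergence rate:** We prove a rate in terms of the smallest sample size. The pooled-sample rate of [1] cannot hold uniformly in $K$, and its stated probability is too high. (Corollary 5.4 and Section 6)

*Att:* The main proof is given in full in Section 5.1. The other theorems and the corollary are proved in the appendix, Section S:1.

*Notations:* For $B=(B^{(1)},\dots,B^{(K)})$ with $p\times p$ blocks and a position $g=(j,k)$, the group $B_g\in\mathbb R^K$ is $(B^{(1)}_{jk},\dots,B^{(K)}_{jk})$. The norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ are entry-wise, and $|||\cdot|||_\infty$ is the largest absolute row sum. The true tuple of precision matrices $\Omega^*$ has $s$ nonzero entries and $s_{\mathcal G}\le s$ nonzero groups. Task $i$ has $n_i$ samples. We put $n_{tot}=\sum_i n_i$, $n=\min_i n_i$ and $p'=\max(Kp,n_{tot})$.

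## 2 Background

**FASJEM:** Let $T_v$ denote entry-wise soft-thresholding at level $v$, and let $A^{(i)}=[T_v(\widehat\Sigma^{(i)})]^{-1}$, where $\widehat\Sigma^{(i)}$ is the $i$-th sample covariance. For $\lambda,\lambda'>0$ and $\epsilon=\lambda'/\lambda$, the FASJEM-G estimate $\widehat\Omega$ is any solution of

$$\min_\Omega\ \|\Omega\|_1+\epsilon\sum_g\|\Omega_g\|_2\quad\text{subject to}\quad\|\Omega-A\|_\infty\le\lambda,\quad\max_g\|\Omega_g-A_g\|_2\le\lambda'.\tag{2.1}$$

The basic hypothesis is that the tuning parameters dominate the error of $A$:

**(F)** The true parameter satisfies the constraints of the program.

The statements in [1] print this hypothesis with the final estimate in place of the preliminary one. Their proof uses (F); see [1, Eq. (S:8–7)].

**Elementary superposition-structured (ESS) estimator:** Let $\mathcal R_1,\mathcal R_2$ be norms on a Euclidean space, with dual norms $\mathcal R_i^*$. Given a preliminary estimate $y$ of $\theta^*=\theta_1^*+\theta_2^*$ and $\lambda_1,\lambda_2>0$, let $(\widehat\theta_1,\widehat\theta_2)$ solve

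$$\min_{\theta_1,\theta_2}\ \lambda_1\mathcal R_1(\theta_1)+\lambda_2\mathcal R_2(\theta_2)\quad\text{subject to}\quad\mathcal R_i^*(y-\theta_1-\theta_2)\le\lambda_i,\quad i=1,2.\tag{2.2}$$

Fix subspaces $\mathcal M_i\subseteq\bar{\mathcal M}_i\ne\{0\}$. Let $P_i$ be the orthogonal projection onto $\bar{\mathcal M}_i$, and put

$$Q_i=I-P_i,\qquad\Psi_i=\sup_{0\ne u\in\bar{\mathcal M}_i}\frac{\mathcal R_i(u)}{\|u\|_F},\qquad m=\max_i\lambda_i\Psi_i.$$

We keep the labels of [1] for its conditions.

**(C1)** $\mathcal R_i(u+w)=\mathcal R_i(u)+\mathcal R_i(w)$ for $u\in\mathcal M_i$ and $w\in\bar{\mathcal M}_i^\perp$.

**(C3)** $\theta_i^*\in\mathcal M_i$.

**(C4)** With $\Phi=2+3\max\{\frac{\lambda_1\Psi_1}{\lambda_2\Psi_2},\frac{\lambda_2\Psi_2}{\lambda_1\Psi_1}\}$,
$$\max\{\sigma_{\max}(P_1P_2),\ \sigma_{\max}(P_1Q_2)\,\sigma_{\max}(Q_1Q_2)\}\le\frac1{16\Phi^2}.$$

**The bound to be proved:** Under (F), (C3) and (C4), and with the standing choice $\lambda'<\lambda$, [1, Theorem 5.4] states that

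$$\|\widehat\Omega-\Omega^*\|_F\le8\lambda\sqrt s.\tag{2.3}$$

## 3 Method: Bounding the error one group at a time

The proof in [1] compares the total objective values at $\widehat\Omega$ and $\Omega^*$. That comparison only limits the error off the true support in terms of the error on it. Further estimates are then needed to bound either part.

However, Eq. (2.1) is a collection of independent problems, one for each group:

$$\min_{x\in\mathbb R^K}\ \|x\|_1+\epsilon\|x\|_2\quad\text{subject to}\quad\|x-A_g\|_\infty\le\lambda,\quad\|x-A_g\|_2\le\lambda'.\tag{3.1}$$

Indeed, the objective is a sum over groups, and the constraints apply to each group separately. We use optimality in each of these problems. This shows that the error outside the true groups is exactly zero.

## 4 Connecting to Relevant Studies

**Single-task elementary estimators:** The closest earlier idea is that of Yang, Lozano and Ravikumar [2], whose $\ell_1$ estimator is a soft-thresholding and therefore keeps true zeros at zero. This shrinkage property is classical; see Donoho [3]. Theorem 5.1 is its group version and needs no closed form. The splitting (3.1) is noted in [1], where it is used for computation but not for the error bound.

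**Superposition estimators:** The analysis in [1] follows [4, 5] within the framework of [6]. The later JEEK estimator [7] solves a different program and is also analyzed through [6]. Gu and Banerjee [8] study another superposition estimator under a condition on error cones. We know of no earlier proof of (2.3) other than that of [1]. Table 1 compares the two proofs.

Table 1: Two proofs of the FASJEM bound.

| Proof | Ingredients | Assumes (C4) | Constant |
|---|---|---|---|
| [1] | Superposition estimator, decomposability, cone inequality, Hölder's inequality, compatibility constants, imported incoherence proposition | Yes | 8 |
| Theorem 5.1 | Splitting into groups, triangle inequality | No | 2 |

**Ideas used in the extensions:** Theorem 5.3(c) uses the standard cone inequality [6], which we rederive. Its hypothesis is modeled on the incoherence conditions of [9, 10]. The analysis of $A$ in Corollary 5.4 follows [2] and the covariance thresholding arguments of [11, 12].

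## 5 Theoretical Analysis

### 5.1 The group-wise error bound

**Theorem 5.1.** *Under (F), every solution of Eq. (2.1) satisfies*
$$\|\widehat\Omega-\Omega^*\|_F\le2\lambda'\sqrt{s_{\mathcal G}}.$$
*In particular, if $\lambda'\le\lambda$, the error is at most $2\lambda\sqrt s$, and (2.3) holds.*

*Proof.* For each $g$, the vector $\widehat\Omega_g$ solves (3.1), and $\Omega^*_g$ is feasible for it. If $\Omega_g^*=0$, then $0$ is feasible. Every other point has a positive objective value, so $\widehat\Omega_g=0$. For each of the remaining $s_{\mathcal G}$ groups,
$$\|\widehat\Omega_g-\Omega_g^*\|_2\le\|\widehat\Omega_g-A_g\|_2+\|A_g-\Omega_g^*\|_2\le2\lambda'.$$
Square and sum over the groups. □

The same proof covers the variant FASJEM-I. Its group constraint is $\|x-A_g\|_1\le\lambda'$, which implies $\|x-A_g\|_2\le\lambda'$.

### 5.2 Further error bounds

**Extension to all tuning parameters:** The order of $\lambda$ and $\lambda'$ does not matter.

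**Theorem 5.2.** *Under (F), for all $\lambda,\lambda'>0$, every solution of Eq. (2.1) satisfies $\|\widehat\Omega-\Omega^*\|_F\le2\lambda\sqrt s$.*

**Extension to ESS:** Put $\Delta_i=\widehat\theta_i-\theta_i^*$ and $\Delta=\Delta_1+\Delta_2$. Under (F), (C1), (C3) and (C4), [1, Theorem 5.3] asserts that
$$\mathcal R_i^*(\Delta)\le2\lambda_i,\qquad\mathcal R_i(\Delta)\le32m^2/\lambda_i,\qquad\|\Delta\|_F\le8m.$$
Its proof treats the middle bound with $\Delta_i$ in place of $\Delta$. Both forms of that bound are false under (C4), as Section 6.1 shows. The form with $\Delta_i$ holds under the following replacement.

**(C4′)** $\lambda_i\mathcal R_i(P_iu)\le\frac38\lambda_j\mathcal R_j(u)$ for all $u$ and $\{i,j\}=\{1,2\}$.

For example, take $\lambda_1=\lambda_2$, $\mathcal R_1(u)=\|u\|_1$ and $\mathcal R_2(u)=\|Hu\|_1$, where $H$ is a $d\times d$ orthogonal matrix with entries $\pm d^{-1/2}$. We have $\|u\|_\infty\le d^{-1/2}\|Hu\|_1$ and $\|Hu\|_\infty\le d^{-1/2}\|u\|_1$. So (C4′) holds for supports of size at most $\frac38\sqrt d$ in the two bases.

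**Theorem 5.3.** *Assume (F) for Eq. (2.2). Every solution satisfies the following.*

*(a) $\mathcal R_i^*(\Delta)\le2\lambda_i$ for $i=1,2$.*

*(b) Under (C4), $\|\Delta\|_F\le4.02\,m$.*

*(c) Under (C1), (C3) and (C4′), $\sum_i\lambda_i\mathcal R_i(\Delta_i)\le32m^2$ and $\|\Delta\|_F\le8m$.*

The product in (C4) may be a misprint for two separate terms of the maximum. The proof of (b) shows that no subspaces satisfy that version, so it leaves nothing to prove.

**Conditions for the convergence rate:** The samples are independent, those of task $i$ have law $N_p(0,\Sigma^{(i)})$, and $\widehat\Sigma^{(i)}$ is their second-moment matrix. For unknown means, use the unbiased sample covariance and replace $n$ by $n-1$. For each $\Sigma=\Sigma^{(i)}$, assume:

**C-MinInf$\Sigma$:** $|||\Sigma^{-1}|||_\infty\le\kappa_1$.

**C-Sparse$\Sigma$:** $\Sigma_{jj}\le D$ and $\sum_k|\Sigma_{jk}|^q\le c_0$ for all $j$, where $0\le q<1$ and $0^0=0$. Also $\|\Sigma w\|_\infty\ge\kappa_2\|w\|_\infty$ for all $w$.

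These are the conditions as used in the proof in [1]. Its displayed definitions interchange $\Sigma$ and $\Omega$ in two places.

**Corollary 5.4.** *Let $a>0$, $v=a\sqrt{\log p'/n}$ and $\delta=4\kappa_1v/\kappa_2$. Suppose $n/\log p'$ is large enough that $v<D$ and $(2v)^{1-q}c_0\le\kappa_2/2$. Then, with probability at least $1-2(p')^{2-a^2/(8D^2)}$, the estimate $A$ is well defined and, for all $\lambda\ge\delta$ and $\lambda'\ge\sqrt K\delta$,*
$$\|\widehat\Omega-\Omega^*\|_F\le2\min\{\lambda\sqrt s,\ \lambda'\sqrt{s_{\mathcal G}}\}.$$
*For $\lambda=\delta$, this is at most $\frac{8\kappa_1a}{\kappa_2}\sqrt{\frac{s\log p'}{n}}$.*

For equal sample sizes and $\epsilon\le1$, this recovers the formula of [1, Corollary 5.5], with constants that depend on $K$ and $\epsilon$. Put $\tilde a=a\sqrt K$ and $\tilde\kappa_1=\kappa_1\sqrt K/\epsilon$. Then $v=\tilde a\sqrt{\log p'/n_{tot}}$, and the choice $\lambda=4\tilde\kappa_1v/\kappa_2$ gives $\lambda'=\sqrt K\delta$. The error is therefore at most
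$$2\cdot\frac{4\tilde\kappa_1\tilde a}{\kappa_2}\sqrt{\frac{s\log p'}{n_{tot}}}.$$
Section 6.2 shows that dependence on $K$ is unavoidable.

## 6 Examples

### 6.1 Deterministic bounds

**The constant 2 is sharp:** Take $K=1$, $\lambda'=\lambda$, $\Omega^*=2\lambda I_p$ and $A=\lambda I_p$. Then (F) holds, $\widehat\Omega=0$ and $s=s_{\mathcal G}=p$. Theorems 5.1 and 5.2 hold with equality.

**Removing (C4) matters:** For FASJEM, [1] uses the subspaces given by the nonzero entries and the nonzero groups of $\Omega^*$. Both contain $\Omega^*\ne0$, so $\sigma_{\max}(P_1P_2)=1$ and (C4) fails. Theorem 5.1 applies regardless.

**The middle ESS bound fails under (C4):** In $\mathbb R^2$, take
$$\mathcal R_1(x)=|x_1|+33|x_2|,\qquad\mathcal R_2(x)=\tfrac12|x_1|+|x_2|,\qquad\lambda_1=\lambda_2=1.$$
Let $\mathcal M_i=\bar{\mathcal M}_i$ be the $i$-th axis, and let $\theta_1^*=(33,0)$, $\theta_2^*=(0,33)$ and $y=\theta^*$. Then $m=1$ and $P_1P_2=Q_1Q_2=0$, so (F), (C1), (C3) and (C4) all hold.

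Since $\mathcal R_2(x)<\mathcal R_1(x)$ for $x\ne0$, the solution has $\widehat\theta_1=0$. The constraints bound the two residuals by $\frac12$ and $1$, so $\widehat\theta_2=(32.5,32)$. Thus $\mathcal R_1(\Delta)=33.5$ and $\mathcal R_1(\Delta_1)=33$. Both exceed $32$.

### 6.2 Statistical bounds

The claim of [1, Corollary 5.5] is a squared error $O(s\log p'/n_{tot})$, with failure probability at most $2C_1\exp(-C_2Kp\log(Kp))$.

**No estimator attains this rate uniformly in $K$:** Fix $p$ and $n_i=n$, and let $K\to\infty$. Take true precision matrices $\omega_iI_p$ with $\omega_i\in\{1,2\}$. The two model conditions hold with constants independent of $K$, and $n_{tot}/\log p'\to\infty$. Since $s=Kp$, the claimed squared error is $O(\log K)$.

Draw the $\omega_i$ independently and uniformly. Given any estimator, guess $\omega_i$ by rounding its entry $\widehat\Omega^{(i)}_{11}$ to the nearest point of $\{1,2\}$. Let $f_1,f_2$ be the two possible densities of one task's data. The other tasks are independent of task $i$, so each guess is wrong with probability at least $\beta=\frac12\int\min(f_1,f_2)>0$, which does not depend on $K$.

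The number $N\le K$ of wrong guesses has mean at least $\beta K$. Hence $\Pr(N\ge\beta K/2)\ge\beta/2$, and the same holds conditionally on some fixed $(\omega_i)$. Each wrong guess adds at least $\frac14$ to the squared error. The squared error is therefore at least $\beta K/8$ with probability at least $\beta/2$, contrary to the claim.

**The stated probability fails even for $K=1$:** Take $\Sigma=I_p$, $p=n^2$ and $v=a\sqrt{\log p/n}$, with $n$ large. With probability at least $(v/3)^n$, every observation of the first variable has modulus at most $v/\sqrt2$. Independently, with probability at least $\frac12$, we have $\widehat\Sigma_{jj}\le2$ for all $j\ge2$, by Eq. (S:1–2).

On both events, Cauchy–Schwarz gives $|\widehat\Sigma_{1j}|\le v$ for every $j$. Then $T_v(\widehat\Sigma)$ has a zero row, and the estimator is undefined. This happens with probability at least $\exp(-O(n\log n))$, which exceeds the claimed failure probability.

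# Appendix

## S:1 Proof

**Proof of Theorem 5.2**

Fix a group. Write $x=\widehat\Omega_g$, $t=\Omega_g^*$, $r=A_g-x$ and $d=x-t$, and let $S$ be the support of $t$. Feasibility gives $|r_i|\le\lambda$ and $|d_i|\le2\lambda$. It suffices to show $\|d\|_2^2\le4\lambda^2|S|$ and sum over the groups.

Suppose $i\notin S$ and $x_i\ne0$. Moving $x_i$ slightly toward $t_i=0$ lowers the objective and preserves the $\ell_\infty$ constraint. By optimality, this move must violate the $\ell_2$ constraint.

If $\|r\|_2<\lambda'$, a small move cannot do so. Hence $d$ is supported on $S$, and the bound follows.

If $\|r\|_2=\lambda'$, the move must increase $|r_i|$. Hence $r_id_i=r_ix_i\ge0$ for all $i\notin S$. By (F), $\|r+d\|_2\le\lambda'=\|r\|_2$. Expanding the square gives
$$\|d\|_2^2\le-2\langle r,d\rangle\le-2\sum_{i\in S}r_id_i\le4\lambda^2|S|.\qquad\square$$

**Proof of Theorem 5.3**

(a) Both $\widehat\theta_1+\widehat\theta_2$ and $\theta^*$ are within $\lambda_i$ of $y$ in the norm $\mathcal R_i^*$, which proves (a). Consequently
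$$\|P_i\Delta\|_F^2=\langle P_i\Delta,\Delta\rangle\le2\lambda_i\mathcal R_i(P_i\Delta)\le2m\|P_i\Delta\|_F,$$
and so
$$\|P_i\Delta\|_F\le2m,\qquad\lambda_i\mathcal R_i(P_i\Delta)\le2m^2.\tag{S:1–1}$$

(b) Since $\Phi\ge5$, the right side of (C4) is at most $\frac1{400}$. The identity $P_1=P_1P_2+P_1Q_2$ gives $\sigma_{\max}(P_1Q_2)\ge\frac{399}{400}$. This rules out the version of (C4) with three separate terms. For the printed version, it gives $\sigma_{\max}(Q_1Q_2)\le\frac1{399}$. By (S:1–1),
$$\|\Delta\|_F=\|P_1\Delta+Q_1P_2\Delta+Q_1Q_2\Delta\|_F\le4m+\tfrac1{399}\|\Delta\|_F,$$
which proves (b).

(c) Put $W=\sum_i\lambda_i\mathcal R_i(\Delta_i)$. By (C1), (C3) and the triangle inequality,
$$\mathcal R_i(\widehat\theta_i)\ge\mathcal R_i(\theta_i^*)+\mathcal R_i(Q_i\Delta_i)-\mathcal R_i(P_i\Delta_i)\ge\mathcal R_i(\theta_i^*)+\mathcal R_i(\Delta_i)-2\mathcal R_i(P_i\Delta_i).$$
Multiply by $\lambda_i$ and sum. Optimality and (F) give $W\le2\sum_i\lambda_i\mathcal R_i(P_i\Delta_i)$. Now $P_i\Delta_i=P_i\Delta-P_i\Delta_j$ for $j\ne i$, so (S:1–1) and (C4′) give
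$$W\le2\left(4m^2+\tfrac38W\right).$$
Thus $W\le32m^2$. Finally, (a) gives $\|\Delta\|_F^2=\sum_i\langle\Delta,\Delta_i\rangle\le2W\le64m^2$. □

**Proof of Corollary 5.4**

We use the standard chi-square tail bound [13, Chapter 2]:
$$\Pr(|\chi^2_N/N-1|>t)\le2e^{-Nt^2/8},\qquad0<t<1.\tag{S:1–2}$$
Fix a task and drop its superscript. For $u\ne0$, the ratio $u^T\widehat\Sigma u/u^T\Sigma u$ has law $\chi^2_{n_i}/n_i$. Apply (S:1–2) with $t=v/D$ to the $p^2$ nonzero vectors $u_\pm=e_j\pm e_k$, $j\le k$, in every task. The total failure probability is at most
$$2Kp^2e^{-nv^2/(8D^2)}\le2(p')^{2-a^2/(8D^2)}.$$
Outside the failure event, polarization gives
$$4|\widehat\Sigma_{jk}-\Sigma_{jk}|\le t\,(u_+^T\Sigma u_++u_-^T\Sigma u_-)=2t(\Sigma_{jj}+\Sigma_{kk})\le4v.$$

Let $T=T_v(\widehat\Sigma)$ and $E=T-\Sigma$. The entry $T_{jk}$ is the point of $[\widehat\Sigma_{jk}-v,\widehat\Sigma_{jk}+v]$ nearest to zero, and this interval contains $\Sigma_{jk}$. Therefore
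$$|E_{jk}|\le\min\{2v,|\Sigma_{jk}|\}\le(2v)^{1-q}|\Sigma_{jk}|^q.$$
Summing along a row gives $|||E|||_\infty\le\kappa_2/2$, so $\|Tw\|_\infty\ge\frac{\kappa_2}2\|w\|_\infty$ for all $w$. Hence $T$ is invertible and $|||T^{-1}|||_\infty\le2/\kappa_2$. Since $\Sigma^{-1}$ is symmetric,
$$\|T^{-1}-\Sigma^{-1}\|_\infty=\|T^{-1}E\,\Sigma^{-1}\|_\infty\le\frac2{\kappa_2}\cdot2v\cdot\kappa_1=\delta.$$
Thus $\|A-\Omega^*\|_\infty\le\delta\le\lambda$, and $\|A_g-\Omega_g^*\|_2\le\sqrt K\delta\le\lambda'$ for every $g$. This is (F), and Theorems 5.1 and 5.2 finish the proof. □
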